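# The Complexity Budget That Hamming Loss Needs under Random Label Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Column generation methods learn Boolean rule sets by minimizing Hamming loss, which charges a negative example once for every rule it satisfies, subject to a budget on complexity. This paper asks how large the budget must be on benign data: the features are independent fair bits, the labels come from a rule set of complexity $C$, and each label is flipped with probability $\eta<1/2$. For 0-1 loss a budget of $C$ always suffices. For Hamming loss and any fixed error tolerance below $1/2$, we show that the worst-case budget is $C^r$ with $\log r=\Theta(\log C/\log(1/\eta))$, whenever this ratio exceeds a constant. Polynomial budgets therefore tolerate exactly the polynomially small noise rates, and constant noise requires a budget of $\exp(C^{\Omega(1)})$. The result rests on a tight trade-off for formulas in disjunctive normal form: with complexity $C^r$, every formula of complexity $C$ can be approximated from inside so that a random input satisfies $C^{O(1/\log r)}$ rules on average.

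## 1 Introduction

Rule sets, or formulas in disjunctive normal form (DNF), are a standard model for decisions that people need to inspect. Lawless, Dash, Günlük, and Wei (2023) learn them with an integer program that has one variable for every conjunction and a bound on total complexity. To keep the program manageable they replace 0-1 loss by Hamming loss. They prove that this replacement can be arbitrarily costly, and observe that it costs almost nothing on benchmark data.

Their negative example uses an adversarial data set and a restricted list of candidate rules. Column generation is designed to remove the second restriction, and once all conjunctions are available a single rule with two literals classifies that example perfectly. This leaves a natural question. Suppose that all conjunctions are available, the features are uniformly random, the truth is a rule set, and the only imperfection is random label noise. Does minimizing Hamming loss recover the truth, and with what budget?

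### 1.1 Contributions

The budget matters because extra literals can reduce the overlap between rules. For example,

$$[x_1]\ \text{OR}\ [x_2]\qquad\text{and}\qquad [x_1]\ \text{OR}\ [(\text{NOT }x_1)\ \text{AND}\ x_2]$$

define the same classifier, but only the first pays twice for a mislabeled example with $x_1=x_2=1$. We determine the exchange rate between complexity and overlap. Our contributions are the following.

- We find the budget $C^r$ that Hamming loss needs at noise rate $\eta$, up to a constant factor in $\log r$ (Theorem 1).
- We show that the worst-case overlap achievable with complexity $C^r$ is $C^{\Theta(1/\log r)}$ (Theorem 2).
- We construct a target that is positive on nearly half of all inputs, but on which every optimal solution with too small a budget is negative almost everywhere. This holds for the integer program and for its linear relaxation (Theorem 4).
- We show that every rule set can be refined into one with low overlap (Theorem 6). The tool is an entropy inequality for mixtures of subcubes (Theorem 5).

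### 1.2 Related Work

**Rule sets:** Hamming-type objectives for rule learning appear in Su et al. (2016), and the column generation formulation is due to Dash et al. (2018). The closest results to ours are the separation from 0-1 loss described above (Lawless and Günlük, 2021; Lawless et al., 2023, Section 2.2). Our lower bound holds with all conjunctions, uniform features, random noise, and a budget far above the complexity of the target. It also comes with a matching guarantee.

**Label noise:** The noise model is that of Angluin and Laird (1988). Long and Servedio (2010) showed that it defeats convex potential boosters, using a specially chosen distribution and a small set of base classifiers. Here neither the distribution nor the base class is ours to choose. Under the uniform distribution, Gheorghiu (2027) gives an efficient agnostic learner for DNF at constant error. It uses membership queries and need not output a rule set.

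**Approximating DNF formulas:** At constant error, a DNF with rules of length $b$ can be approximated by $2^{O(b)}$ of its rules (see Gopalan et al., 2013; Lovett et al., 2020). For $b=\Theta(\log C)$ this bounds the overlap only by a polynomial in $C$. Approximation by decision trees (Trevisan, 2004) removes overlap entirely, at exponential cost. Theorem 2 describes the range between these extremes. Our hard target is built from the tribes function of Ben-Or and Linial (1989). Its analysis compares planted and typical solutions, as is common for random constraint satisfaction problems (Achlioptas and Coja-Oghlan, 2008).

**Sets with small boundary:** Theorem 5 belongs to the study of sets with small edge boundary (Kahn et al., 1988; Friedgut, 1998), in the small-set regime proposed by Kahn and Kalai (2007). Keller and Lifshitz (2018) and Keevash and Long (2018) approximate such sets by unions of subcubes, whose codimension can be exponential in the excess boundary. We need a weaker approximation by subcubes of much smaller codimension. Our proof borrows three ideas: studying an extremal function (Rothaus, 1981), differentiating an energy along the heat flow (Bakry and Émery, 1985), and using a logarithmic Sobolev inequality to find an influential coordinate (Falik and Samorodnitsky, 2007).

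### 1.3 Outline of the Paper

Section 2 sets up the model and states the two main theorems. Section 3 presents the lower bound construction, and Section 4 the upper bound. All proofs are in the appendices.

## 2 Classification Framework: Rule Sets under Label Noise

Let $\mu$ be the uniform distribution on $\{0,1\}^d$. Expectations over inputs are with respect to $\mu$, logarithms are natural unless marked otherwise, and $t_+=\max(t,0)$.

A *rule* $k$ is a conjunction of $|k|\ge1$ literals on distinct features. We identify it with the subcube of inputs that satisfy it, and its complexity is $c_k=1+|k|$. A *rule set* $K$ predicts $1$ on the union $\bigcup K$ of its rules and has complexity $\sum_{k\in K}c_k$.

The data are generated by a *target* rule set $K^*$ of complexity at most $C$, where $C\ge2$. Write $F=\bigcup K^*$. The input $x$ is drawn from $\mu$. Its label $y$ is set to $1$ if $x\in F$ and to $-1$ otherwise, and is then flipped independently with probability $\eta\in(0,1/2)$. The *error* of $K$ is

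$$\operatorname{err}(K)=\mu\big(F\,\triangle\,\textstyle\bigcup K\big).$$

The expected 0-1 loss of $K$ equals $\eta+(1-2\eta)\operatorname{err}(K)$. Minimizing it under any budget of at least $C$ therefore gives error zero.

### 2.1 Hamming loss

For weights $w_k\ge0$ on rules, let $g_w=\sum_k w_k\mathbf 1_k$. We identify a rule set with its 0-1 weight vector, so that $g_K(x)$ is the number of rules of $K$ satisfied by $x$.

**Definition (Hamming loss).**
$$H(w)=\mathbb E\big[\mathbb I(y=1)\,(1-g_w(x))_+ +\mathbb I(y=-1)\,g_w(x)\big].$$

The master integer program $\mathrm{MIP}(B)$ minimizes $H(w)$ subject to $\sum_k c_kw_k\le B$ and $w_k\in\{0,1\}$, where $k$ ranges over all rules. Its relaxation $\mathrm{MLP}(B)$ allows $w_k\in[0,1]$. These are the population versions of the programs of Lawless et al. (2023). For fixed $d$ there are finitely many rule sets, so with probability tending to one, every optimal rule set for a growing sample is optimal for $\mathrm{MIP}(B)$.

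### 2.2 The Sufficient Budget

**Definition (Sufficient budget).** $B_\epsilon(C,\eta)$ is the least integer $B_0$ such that, for every $d$, every target of complexity at most $C$, and every $B\ge B_0$, all optimal solutions of $\mathrm{MIP}(B)$ have error at most $\epsilon$.

The target depends on at most $C$ features, so $F$ is a disjoint union of at most $2^C$ rules with at most $C$ literals each. This rule set has Hamming loss $\eta$. Since Hamming loss dominates 0-1 loss, any rule set that does as well has error zero. Hence

$$B_\epsilon(C,\eta)\le (C+1)2^C. \tag{1}$$

**Theorem 1 (Budget vs. noise).** *The sufficient budget is governed by the ratio $\log C/\log(1/\eta)$. Formally, for every $\epsilon\in(0,1/2)$ there are constants $a,A>0$ such that*

$$C^{\,a/\log(1/\eta)}\ \le\ \frac{\log B_\epsilon(C,\eta)}{\log C}\ \le\ A\,C^{\,A/\log(1/\eta)}.$$

*The upper bound holds for all $\eta\in(0,1/2)$, and the lower bound for all $\eta\in[C^{-a},1/2)$.*

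For a large constant $r$ and $C\to\infty$, a budget of $C^r$ thus tolerates noise up to $C^{-\Theta(1/\log r)}$. For a fixed noise rate, the sufficient budget is $\exp\big(C^{\Theta(1/\log(1/\eta))}\big)$. The proof is in Appendix E.

### 2.3 Overlap

**Definition (Overlap).** The overlap of $K$ is the average number of satisfied rules,
$$\operatorname{ov}(K)=\mathbb E\,g_K=\sum_{k\in K}2^{-|k|}.$$

If $\bigcup K\subseteq F$, then the flipped labels in $F$ contribute exactly $\eta\operatorname{ov}(K)$ to the Hamming loss, and so

$$H(K)\le \operatorname{err}(K)+\eta+\eta\operatorname{ov}(K). \tag{2}$$

For $B\ge C$, let $M_\epsilon(C,B)$ be the least $M$ such that every target of complexity at most $C$ admits a rule set $K$ of complexity at most $B$ with $\bigcup K\subseteq F$, $\operatorname{err}(K)\le\epsilon$, and $\operatorname{ov}(K)\le M$.

**Theorem 2 (Complexity vs. overlap).** *A polynomial increase in complexity reduces overlap to an arbitrarily small power of $C$, and in general no further. Formally, for every $\epsilon\in(0,1/2)$ there are constants $a,A>0$ such that, whenever $A\le r\le C^a$,*

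$$C^{\,a/\log r}\ \le\ M_\epsilon(C,C^r)\ \le\ C^{\,A/\log r}.$$

This is also proved in Appendix E.

## 3 A Target That Hamming Loss Rejects

### 3.1 Construction

Fix $\gamma\in(0,1/8]$ and integers $m\ge6$ and $n\ge 1$, and put $N=2^m$. We group the features at three levels, with disjoint groups at each level.

- A *tribe* consists of $m$ features. It is *on* if they all equal $1$.
- A *row* consists of $N$ tribes. Its *count* is the number of its tribes that are on.
- A *block* consists of $n$ rows. It is *complete* if all of its rows have positive count.

A count is positive with probability $p=1-(1-1/N)^N$. We use

$$J=\Big\lfloor p^{-n}\log\frac1{1/2+\gamma}\Big\rfloor$$

blocks, and let $F$ be the event that some block is complete. The target has one rule for each choice of a block and of one tribe in each of its rows.

Counts are approximately Poisson with mean one. In a typical complete block, about 58% of the rows have count exactly one. If we instead condition on a particular rule of the target, each row of its block has one forced tribe in addition to a Poisson number of others, and the fraction drops to about 37%. So each rule lies almost entirely within an exponentially rare part of $F$. It pays for the noise there while covering very few typical positives. The next proposition shows that no affordable choice of rules avoids this.

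**Proposition 3 (Covering the target).** *For every $\gamma\in(0,1/8]$ there is $n_0$ such that the following holds for all $n\ge n_0$ and $m\ge6$. The target has complexity at most $2^{3mn}$ and $\mu(F)\ge1/2-2\gamma$. All weights $w\ge0$ with $\sum_kw_k\le2^{nN/8000}$ satisfy*

$$\mathbb E\big[\mathbf 1_F\min(1,g_w)\big]\ \le\ (1-2\gamma)\,\mathbb E\big[\mathbf 1_{F^c}\,g_w\big]+e^{-n/2000}\,\mathbb E\,g_w+\gamma^2/2. \tag{3}$$

The proof is in Appendix A.

### 3.2 Consequences for the Master Problem

**Theorem 4 (Collapse to the negative class).** *With too small a budget, every solution that is as good as the empty rule set is nearly empty. Formally, for every $\gamma\in(0,1/8]$ there is $a>0$ such that, if $C^{-a}\le\eta<1/2$, then some target of complexity at most $C$ with $\mu(F)\ge1/2-2\gamma$ has the following property. Whenever*

$$\log B\le C^{\,a/\log(1/\eta)}\log C,$$

*every feasible solution $w$ of $\mathrm{MLP}(B)$ with $H(w)\le H(0)$ satisfies $\mathbb E\min(1,g_w)\le\gamma$.*

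The proof is in Appendix B. The theorem covers the optimal solutions of both programs, and of their restrictions to any pool of columns. Exact pricing and branch-and-price therefore do not help. Neither does charging a negative example $\phi(g_K)$ for another convex function with $\phi(0)=0$ and $\phi(1)=1$. On rule sets, such a loss is at least Hamming loss and agrees with it at the empty set.

## 4 Rule Sets with Low Overlap

### 4.1 Approximating a Set by Weighted Subcubes

For $S\subseteq\{0,1\}^d$, let $\partial S$ be the set of edges of the cube with exactly one endpoint in $S$. The edge-isoperimetric inequality (Harper, 1964) implies that the constant function $g=\mu(S)$ satisfies

$$\mathbb E[\mathbf 1_S\log(1/g)]\le 2^{-d}|\partial S|.$$

We need this with an arbitrarily small factor on the right. That becomes possible when $g$ is a combination of subcubes, even if subcubes of large codimension are exponentially penalized. In the next statement and its proof, $k$ ranges over all subcubes, including the whole cube, for which $|k|=0$.

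**Theorem 5 (Subcube mixtures).** *Let $\theta\in(0,1]$ and $\delta=e^{-250/\theta}$. For every nonempty $S\subseteq\{0,1\}^d$ there are weights $w_k\ge0$ such that*

$$\sum_k w_k\,2^{-|k|}e^{\delta|k|}=\mu(S)\qquad\text{and}\qquad \mathbb E\big[\mathbf 1_S\log(1/g_w)\big]\le5\theta\,2^{-d}|\partial S|.$$

The proof is in Appendix C.

### 4.2 Refining a Rule Set

Assign each positive input to the first rule that it satisfies. The resulting cells are disjoint, and on average they have small boundary inside their rules. Applying Theorem 5 to each cell and rounding the weights gives the following result, proved in Appendix D.

**Theorem 6 (Low-overlap refinement).** *Let $K^*$ have $s\ge1$ rules, let $\gamma\in(0,1/8]$ and $M\ge e^{6/\gamma}$, and put*

$$b=\log_2(s/\gamma),\qquad W=b+\exp\Big(250+\frac{7500\,b}{\gamma\log M}\Big)\log M.$$

*There is a rule set $K$ of complexity at most $e^{3W}$ with $\operatorname{err}(K)\le8\gamma$ and $\operatorname{ov}(K)\le M$. Each of its rules has at most $W$ literals and is a subcube of a rule of $K^*$.*

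## 5 Conclusion

Even with uniform features and random label noise, minimizing Hamming loss can miss nearly the entire positive class. A larger budget repairs this, and Theorem 1 determines how much larger it must be. For a constant noise rate, the worst-case budget is far beyond what an interpretable model can use.

Our constants are large and depend on the error tolerance, so the results do not conflict with the good performance of Hamming loss on benchmarks. The upper bound concerns optimal solutions and does not provide a fast algorithm. We leave open the best dependence on $\epsilon$, and whether the same upper bound holds when an adversary chooses which labels to flip.

## Appendix A. Proof of Proposition 3

All limits below are as $n\to\infty$ and are uniform in $m\ge6$. Since $N\ge64$, a count is zero with probability $1-p\in[0.36,0.37]$. Given that a count is positive, it equals one with probability

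$$\sigma=(1-1/N)^{N-1}/p\ge e^{-1}/0.64\ge0.57.$$

We have $J\le p^{-n}\le2^n$, so the complexity of the target is $JN^n(mn+1)\le2^{3mn}$. Also $\mu(F^c)=(1-p^n)^J\to1/2+\gamma$, which gives the bound on $\mu(F)$.

**Typical positives.** Put $\Delta=p^{-2n/3}$. Call a vector of row counts *typical* if

1. some block is complete;
2. every complete block has at least $(\sigma-1/40)n$ rows of count exactly one;
3. the sum of all counts is at most $Jn+\Delta$.

These conditions make sense for any vector of nonnegative integers indexed by rows. Let $L\subseteq F$ be the set of inputs with a typical count vector, and let $Y$ be the count vector of a uniform input. Its sum $|Y|$ has mean $Jn$ and variance at most $Jn$, so

$$\mathbb P\big(\big||Y|-Jn\big|\ge\Delta\big)\le np^{n/3}. \tag{4}$$

The rows of a block remain independent when we condition on its being complete. Hoeffding's inequality and a union bound give

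$$\mu(F\setminus L)\le Jp^ne^{-n/800}+np^{n/3}\to0. \tag{5}$$

**Short rules.** We claim that for large $n$, every rule $k$ with $|k|\le nN/4000$ satisfies

$$\mu(L\mid k)\le(1-2\gamma)\,\mu(F^c\mid k)+e^{-n/2000}. \tag{6}$$

Call a tribe *touched* if $k$ mentions one of its features. It suffices to prove (6) after conditioning further on any assignment to the touched tribes that is consistent with $k$. The count vector is then $\xi+Y'$, where the fixed vector $\xi\ge0$ counts the touched tribes that are on, and $Y'$ counts the untouched ones.

The law of $Y'$ is that of $Y$ conditioned on all touched tribes being off. This event has probability at least $(1-1/N)^{nN/4000}\ge e^{-n/2000}$. Hence for every set $E$ of vectors,

$$\mathbb P(\xi+Y'\in E)\le e^{n/2000}\,\mathbb P(\xi+Y\in E). \tag{7}$$

If $|\xi|\ge2\Delta$, then (4) and (7) show that condition 3 holds with probability at most $e^{n/2000}np^{n/3}$. This is at most $e^{-n/2000}$ for large $n$, proving (6) in this case.

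Now let $|\xi|<2\Delta$. Call a block *heavy* if $\xi$ is positive on at least $n/4$ of its rows, and *light* otherwise. A typical vector belongs to one of two sets:

- $E_1$: some heavy block is complete, and condition 2 holds;
- $E_2$: no heavy block is complete, and some light block is.

To bound $E_1$, consider $\xi+Y$, condition on the set of complete blocks, and take the first complete heavy block. Its rows are independent. A row with $\xi=0$ has count one with probability $\sigma$. A row with $\xi>0$ has count one with probability at most $0.37\le\sigma-1/5$. The expected number of rows of count one is therefore at most $(\sigma-1/20)n$. By Hoeffding's inequality and (7),

$$\mathbb P(\xi+Y'\in E_1)\le e^{n/2000}e^{-n/800}\le e^{-n/2000}.$$

To bound $E_2$, work directly with $\xi+Y'$, and let $\pi$ be the probability that no light block is complete. A block on which $\xi$ vanishes is complete with probability at most $p^n$. There are at most $2\Delta$ other light blocks, each complete with probability at most $p^{3n/4}$. Thus

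$$\pi\ge(1-p^n)^J-2p^{n/12}\to1/2+\gamma.$$

Since $(1/2-\gamma)/(1/2+\gamma)<1-2\gamma$, independence of the blocks gives, for large $n$,

$$\mathbb P(\xi+Y'\in E_2)=\frac{1-\pi}{\pi}\,\mathbb P(\text{no block is complete})\le(1-2\gamma)\,\mathbb P(\text{no block is complete}).$$

This proves (6).

**Summing over rules.** Multiply (6) by $w_k\mu(k)$ and sum over the short rules. The remaining rules contribute at most $2^{nN/8000}2^{-nN/4000}$ to $\mathbb E\,g_w$. Therefore

$$\mathbb E[\mathbf 1_Lg_w]\le(1-2\gamma)\mathbb E[\mathbf 1_{F^c}g_w]+e^{-n/2000}\mathbb E\,g_w+2^{-nN/8000}.$$

The left side of (3) is at most $\mathbb E[\mathbf 1_Lg_w]+\mu(F\setminus L)$. By (5), inequality (3) follows for large $n$. ∎

## Appendix B. Proof of Theorem 4

Put $\kappa=\log C/\log(1/\eta)$, so that $C^{a/\log(1/\eta)}=e^{a\kappa}$. Use the target of Proposition 3 with

$$n=\max\Big\{n_0,\Big\lceil2000\log\frac2{\gamma\eta}\Big\rceil\Big\},\qquad m=\Big\lfloor\frac{\log_2C}{3n}\Big\rfloor.$$

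Its complexity is at most $C$. Since $\eta<1/2$, we have $n\le c\log(1/\eta)$ for a constant $c=c(\gamma)$, and hence $m+1\ge\kappa/(3c)$.

Take $a=1/(303c)$. The assumption $\eta\ge C^{-a}$ says that $\kappa\ge1/a$, so $m\ge100$. For such $m$ we have $2^m\ge24000(m+1)e^{(m+1)/2}$. Consequently

$$\frac{nN}{8000}\ge3n(m+1)e^{(m+1)/2}\ge e^{a\kappa}\log_2C\ge\log_2B,$$

and (3) applies to every feasible $w$.

Write
$$t=\mathbb E[\mathbf 1_F\min(1,g_w)],\qquad v=\mathbb E[\mathbf 1_Fg_w],\qquad z=\mathbb E[\mathbf 1_{F^c}g_w].$$
Then

$$\begin{aligned}H(w)-H(0)&=\eta v+(1-\eta)z-(1-\eta)t-\eta\,\mathbb E[\mathbf 1_{F^c}\min(1,g_w)]\\&\ge\eta v+(1-2\eta)z-(1-\eta)t.\end{aligned}$$

Suppose that $H(w)\le H(0)$. Using $v\ge t$ gives $z\le t$, and using $z\ge0$ gives $v\le t/\eta$. Thus $\mathbb E\,g_w=v+z\le2t/\eta$. As $e^{-n/2000}\le\gamma\eta/2$, inequality (3) yields

$$t\le(1-2\gamma)t+\gamma t+\gamma^2/2.$$

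Hence $t\le\gamma/2$, and $\mathbb E\min(1,g_w)\le t+z\le\gamma$. ∎

## Appendix C. Proof of Theorem 5

Write $x^i$ for $x$ with coordinate $i$ flipped. A *density* is a function $f\ge0$ on the cube with $\mathbb Ef=1$, and its entropy is $D(f)=\mathbb E[f\log f]$. We use the logarithmic Sobolev inequality of Gross (1975), which states that every density satisfies

$$D(f)\le\frac12\sum_i\mathbb E\Big(\sqrt{f(x)}-\sqrt{f(x^i)}\Big)^2. \tag{8}$$

We first define an energy that behaves like the power $3/2$ of small gradients. We then state an inequality for all densities and prove it by examining an extremal counterexample.

### C.1 An Edge Energy

Let $\omega(s)=\max(1,|s|^{-1/2})$ and $\alpha(z)=\int_0^ze^{-s}\omega(s)\,ds$. For $u,v\ge0$ and $z\in\mathbb R$, define

$$\Phi(u,v)=\sup_{z}\big[u\alpha(z)+v\alpha(-z)\big],\qquad R(u,v;z)=\Phi(u,v)-u\alpha(z)-v\alpha(-z).$$

The expression in brackets has derivative $(ue^{-z}-ve^z)\omega(z)$. For $(u,v)\ne(0,0)$ it is therefore maximized at $\ell=\frac12\log(u/v)\in[-\infty,\infty]$, and

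$$R(u,v;z)=\int_z^\ell(ue^{-s}-ve^s)\,\omega(s)\,ds.$$

The function $\Phi$ is symmetric, convex, continuous on $[0,\infty)^2$, and homogeneous of degree one. It satisfies $\Phi(u,u)=0$ and $\Phi(u,0)=u\alpha(\infty)$, where $\alpha(\infty)\le2+1/e<5/2$. For $u,v>0$ it is differentiable, with gradient $(\alpha(\ell),\alpha(-\ell))$. Thus $R(\cdot,\cdot\,;z)$ is the gap between $\Phi$ and its tangent plane at any point whose half log-ratio is $z$.

Dropping $\omega$ from the integral gives

$$R_0(u,v;z)=\big(\sqrt u\,e^{-z/2}-\sqrt v\,e^{z/2}\big)^2.$$

**Lemma 7.** *If $z\ne\ell$ and $\beta=\max(|z|,|\ell|)$, then $\omega(\beta)R_0\le R\le13\,\omega(\beta)R_0$, with the convention $\omega(\infty)=1$.*

*Proof.* By continuity we may assume $u,v>0$. The ratio $R/R_0$ is the average of $\omega$ over the interval $I$ between $z$ and $\ell$, under a probability density proportional to $\sinh|\ell-s|$. The lower bound follows because $\omega\ge\omega(\beta)$ on $I$.

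This density is at most $\coth(|I|/2)\le1+2/|I|$. Moreover, $\omega(s)\le1+|s|^{-1/2}\mathbb I(|s|\le1)$, and the integral of the last term over $I$ is at most $4$. That integral is also at most $4|I|/\sqrt\beta$. Indeed, if $0\notin I$ it is at most $2(\sqrt\beta-\sqrt{\beta-|I|})$, and if $0\in I$ it is at most $4\sqrt\beta$ while $|I|\ge\beta$. The average is therefore at most $1+4+8/\sqrt\beta\le13\,\omega(\beta)$. ∎

The next lemma will be applied to the two-dimensional faces of the cube.

**Lemma 8.** *Let $h(\lambda)=\min(\lambda_+^2,\lambda_+)$. If $u,v>0$, $z=\frac12\log(u/v)$, and $\lambda,\lambda'\in\mathbb R$, then*

$$R\big(u\,h(\lambda),\,v\,h(\lambda');\,z\big)\le26\,R(u,v;\,z-\lambda+\lambda').$$

*Proof.* Put $\rho=\sqrt{h(\lambda)}$ and $\rho'=\sqrt{h(\lambda')}$. If $\rho=\rho'$, the left side is zero. Otherwise let $\Delta=|\lambda-\lambda'|>0$ and $\Delta'=|\log(\rho/\rho')|\in(0,\infty]$. The function $\sqrt h$ is $1$-Lipschitz, $h$ is $2$-Lipschitz, and $\Delta'\ge2|\rho-\rho'|/(\rho+\rho')$. These facts give

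$$(\rho-\rho')^2\le\Delta\min(\Delta,\Delta').$$

Apply Lemma 7 to the left side. Here $R_0=\sqrt{uv}\,(\rho-\rho')^2$ and $\beta\ge(|z|+\Delta')/3$, so

$$\omega(\beta)\le2\,\omega(|z|+\Delta')\le2\max(1,\Delta/\Delta')\,\omega(|z|+\Delta).$$

The left side is therefore at most $26\sqrt{uv}\,\Delta^2\,\omega(|z|+\Delta)$.

For the right side, $R_0=4\sqrt{uv}\sinh^2(\Delta/2)\ge\sqrt{uv}\,\Delta^2$ and $\beta\le|z|+\Delta$. The lower bound in Lemma 7 completes the proof. ∎

### C.2 An Inequality for Densities

Let $\mathcal Q$ be the convex hull of the functions $e^{-\delta|k|}2^{|k|}\mathbf 1_k$ over all subcubes $k$. It contains the constant $1$, and its members have mean at most $1$. For a density $f$, define

$$G(f)=\max_{q\in\mathcal Q}\mathbb E[f\log q],\qquad V(f)=D(f)-G(f)=\min_{q\in\mathcal Q}\mathbb E\Big[f\log\frac fq\Big],$$

$$\Psi_j(f)=\mathbb E\,\Phi\big(f(x),f(x^j)\big),\qquad\Psi(f)=\sum_j\Psi_j(f).$$

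We have $G\ge0$ and $G(1)=0$. The function $G$ is convex and lower semicontinuous, since it is the supremum of the linear functions given by strictly positive $q\in\mathcal Q$. The function $V$ is also convex, by the joint convexity of $(u,v)\mapsto u\log(u/v)$. We prove that every density satisfies

$$U(f):=V(f)+\theta D(f)-\theta\Psi(f)\le0. \tag{9}$$

This implies the theorem. For $f=\mathbf 1_S/\mu(S)$ we have $\Psi(f)=2\alpha(\infty)|\partial S|/|S|$, so (9) gives $V(f)\le5\theta|\partial S|/|S|$. Take $g_w=\mu(S)q$ for a minimizing $q$.

We prove (9) by induction on $d$, the case $d=0$ being trivial. Suppose that it holds in dimension $d-1$ and fails in dimension $d$. As $U$ is upper semicontinuous, it has a maximizer $f$, and $U(f)>0$.

**Step 1: $f$ is positive everywhere.** Otherwise some edge carries the values $u>0$ and $0$. Let $f_t=(1-t)f+t$ for small $t>0$. By convexity, $G(f_t)\le G(f)$, and the value of $\Phi$ does not increase on any edge.

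On the chosen edge, put $u_t=(1-t)u+t$ and $\ell=\frac12\log(u_t/t)>0$. Then

$$\Phi(u_t,t)\le u_t\alpha(\ell)\le u_t\big(\alpha(\infty)-e^{-\ell}\big)=\Phi(u,0)-\sqrt{ut}+O(t).$$

So $\Psi$ decreases by at least a constant times $\sqrt t$, while $D$ changes by $O(t\log(1/t))$. Since $U=(1+\theta)D-G-\theta\Psi$, this contradicts maximality.

We may now define

$$\ell_i(x)=\tfrac12\log\frac{f(x)}{f(x^i)},\qquad h_i(x)=h(\ell_i(x)),\qquad m_i=\mathbb E[fh_i],\qquad\bar m=\sum_im_i.$$

From $U(f)>0$, $V\le D$, and (8), we obtain

$$\theta\Psi(f)<2D(f)\le2\sum_i\mathbb E\big[f(1-e^{-\ell_i})^2\,\mathbb I(\ell_i>0)\big]\le2\bar m. \tag{10}$$

In particular, $\bar m>0$.

**Step 2: every coordinate has small energy.** Fix $j$. For $\nu\in\{0,1\}$, let $p_\nu$ be the mass that $f$ gives to $\{x_j=\nu\}$. Let $f_\nu$ be the conditional density on that half, and let $q_\nu$ attain $V(f_\nu)$.

The function that equals $2e^{-\delta}p_\nu q_\nu$ on half $\nu$ belongs to $\mathcal Q$. Hence $V(f)\le\delta+\sum_\nu p_\nu V(f_\nu)$. Homogeneity gives $\Psi(f)=\Psi_j(f)+\sum_\nu p_\nu\Psi(f_\nu)$. By (8) in dimension one, Lemma 7 with $z=0$, and Jensen's inequality,

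$$D(f)-\sum_\nu p_\nu D(f_\nu)=\sum_\nu p_\nu\log(2p_\nu)\le\tfrac12\Phi(2p_0,2p_1)\le\tfrac12\Psi_j(f).$$

The induction hypothesis now gives $0<U(f)\le\delta-\theta\Psi_j(f)/2$. Thus

$$\Psi_j(f)\le2\delta/\theta\quad\text{for every }j. \tag{11}$$

**Step 3: an entropy inequality relative to $f$.** Let $\varphi$ be any density. Put $T=\Psi-D$, which is differentiable at $f$, so that $U=V-\theta T$. For small $t>0$, the function $f^-=f-t(\varphi-f)$ is a density. Maximality of $f$, convexity of $V$, and maximality again give

$$\theta\big(T(\varphi)-T(f)\big)\ge V(\varphi)-V(f)\ge\frac{V(f)-V(f^-)}t\ge\theta\,\frac{T(f)-T(f^-)}t.$$

Letting $t\to0$ shows that $T$ lies above its tangent plane at $f$. Equivalently, the gap between $D$ and its tangent plane is at most the corresponding gap for $\Psi$:

$$\mathbb E\Big[\varphi\log\frac\varphi f\Big]\le\sum_j\mathbb E\,R\big(\varphi(x),\varphi(x^j);\ell_j(x)\big).$$

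Apply this to $\varphi=fh_i/m_i$ for each $i$ with $m_i>0$, multiply by $m_i$, and sum. Since $\ell_j(x^i)=\ell_j(x)-\ell_i(x)+\ell_i(x^j)$ for all $i$ and $j$, Lemma 8 gives

$$\sum_i\mathbb E\Big[fh_i\log\frac{h_i}{m_i}\Big]\le26\,\Gamma,\qquad\Gamma:=\sum_{i,j}\mathbb E\,R\big(f(x),f(x^j);\ell_j(x^i)\big). \tag{12}$$

Here and below, terms with $h_i=0$ are zero.

**Step 4: smoothing bounds $\Gamma$.** For $0\le t\le1/d$, define

$$P_tf(x)=f(x)+t\sum_i\big(f(x^i)-f(x)\big).$$

This is a symmetric averaging operator. It preserves $\mathcal Q$, because flipping a coordinate permutes the subcubes of each codimension. By Jensen's inequality,

$$\mathbb E[(P_tf)\log q]=\mathbb E[f\,P_t\log q]\le\mathbb E[f\log P_tq],$$

so $G(P_tf)\le G(f)$.

We next differentiate at $t=0$. By homogeneity and the identity $\mathbb E\,\Phi(f(x^i),f((x^i)^j))=\Psi_j(f)$,

$$-\frac d{dt}\Psi(P_tf)=\sum_{i,j}\mathbb E\,R\big(f(x^i),f((x^i)^j);\ell_j(x)\big)=\Gamma,$$

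where the last equality replaces $x$ by $x^i$. Pairing the two endpoints of each edge gives

$$-\frac d{dt}D(P_tf)=2\sum_i\mathbb E\big[f(1-e^{-2\ell_i})\,\ell_i\,\mathbb I(\ell_i>0)\big]\le4\bar m.$$

Neither $U$ nor $G$ increases when $f$ is replaced by $P_tf$, so neither does $U+G=(1+\theta)D-\theta\Psi$. Hence $\theta\Gamma\le4(1+\theta)\bar m\le8\bar m$. With (12), this gives

$$\frac1{\bar m}\sum_i\mathbb E\Big[fh_i\log\frac{h_i}{m_i}\Big]\le\frac{208}\theta. \tag{13}$$

**Step 5: the opposite bound.** Let $\tau_i=\mathbb E\big[f\min((\ell_i)_+,1)^{3/2}\big]$. Where $\ell_i>0$, Lemma 7 gives

$$\Phi\big(f(x),f(x^i)\big)\ge\omega(\ell_i)f(x)(1-e^{-\ell_i})^2\ge\tfrac14f(x)\min(\ell_i,1)^{3/2}.$$

Each edge appears twice in $\Psi_i$, so $\tau_i\le2\Psi_i(f)$. By (11) and (10),

$$\max_i\tau_i\le4\delta/\theta,\qquad\sum_i\tau_i\le4\bar m/\theta.$$

Split according to whether $\ell_i\le1$, and use Hölder's inequality on the part where $\ell_i>1$. This gives $\mathbb E[fh_i^{3/4}]\le\tau_i+m_i^{3/4}\tau_i^{1/4}$. Therefore

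$$\frac1{\bar m}\sum_im_i^{1/4}\,\mathbb E[fh_i^{3/4}]\le\frac1{\bar m}\sum_i\tau_i^{1/4}(\tau_i+2m_i)\le\frac6\theta\Big(\frac{4\delta}\theta\Big)^{1/4}.$$

The leftmost expression is the mean of $(m_i/h_i(x))^{1/4}$ under the probability distribution that gives the pair $(i,x)$ mass $2^{-d}f(x)h_i(x)/\bar m$. Jensen's inequality for this distribution yields

$$\frac1{\bar m}\sum_i\mathbb E\Big[fh_i\log\frac{h_i}{m_i}\Big]\ge\log\frac1\delta-\log\frac{5184}{\theta^5}\ge\frac{250-14}\theta.$$

This contradicts (13) and proves (9). ∎

## Appendix D. Proof of Theorem 6

Put

$$\Lambda=\tfrac13\log M\ge2/\gamma,\qquad\theta=\min\Big(1,\frac{\gamma\Lambda}{10b}\Big),\qquad\delta=e^{-250/\theta}.$$

These choices give $5\theta b+1\le\gamma\Lambda$ and $b+3\Lambda/\delta\le W$.

**Cells.** Discard the rules of $K^*$ with more than $b$ literals. This removes measure at most $s2^{-b}=\gamma$ from $F$. Let $k_1,k_2,\dots$ be the remaining rules, let $F_0$ be their union, and let $S_i=k_i\setminus\bigcup_{j<i}k_j$. Write $\partial_i$ for the edge boundary of $S_i$ inside the subcube $k_i$.

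We count these edges as in the standard bound on the average sensitivity of a DNF (see Boppana, 1997). An edge of $\partial_i$ joins a point $x\in S_i$ to a point $x'\in S_j$ with $j<i$, so it belongs to only one of the sets $\partial_i$. Since $x'\in k_j$ and $x\notin k_j$, its direction is one of the at most $b$ features of $k_j$. Charging the edge to $x'$ gives

$$\sum_i|\partial_i|\le b\,2^d.$$

**A fractional solution.** Apply Theorem 5 to each nonempty $S_i$ inside $k_i$. This gives weights $w_{ik}$ on subcubes $k\subseteq k_i$. Let $g=\sum_{i,k}w_{ik}\mathbf 1_k$. Multiply the conclusions of the theorem by $\mu(k_i)$ and sum. On $S_i$, the function $g$ is at least the contribution of index $i$, so

$$\sum_{i,k}w_{ik}2^{-|k|}e^{\delta(|k|-|k_i|)}\le1,\qquad\mathbb E[\mathbf 1_{F_0}\log(1/g)]\le5\theta b. \tag{14}$$

In particular $\mathbb E(\log g)_+\le\mathbb E\,g\le1$, and hence

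$$\mathbb E\big[\mathbf 1_{F_0}(\log(1/g))_+\big]\le5\theta b+1\le\gamma\Lambda.$$

By Markov's inequality, $g\ge e^{-\Lambda}$ on $F_0$ outside a set of measure at most $\gamma$.

Now delete the pairs $(i,k)$ with $|k|-|k_i|>3\Lambda/\delta$. By (14), their contribution to $g$ has mean at most $e^{-3\Lambda}$. It exceeds $e^{-\Lambda}/2$ on a set of measure at most $2e^{-2\Lambda}\le\gamma$. The remaining rules have at most $W$ literals, and their weighted sum is at least $e^{-\Lambda}/2$ on all of $F$ except a set of measure at most $3\gamma$.

**Rounding.** Select each remaining pair independently with probability $1-\exp(-e^{2\Lambda}w_{ik})$, and let $K$ be the set of selected rules. An input outside the exceptional set is left uncovered with probability at most $\exp(-e^\Lambda/2)\le\gamma$. The expected error is therefore at most $4\gamma$, and the expected overlap is at most $e^{2\Lambda}$. Some outcome satisfies

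$$\frac{\operatorname{err}(K)}{4\gamma}+\frac{\operatorname{ov}(K)}{e^{2\Lambda}}\le2.$$

It has error at most $8\gamma$ and overlap at most $2e^{2\Lambda}\le M$. Every rule contributes at least $2^{-W}$ to the overlap, so there are at most $M2^W$ rules. As $\log M\le W$, the complexity is at most $(W+1)M2^W\le e^{3W}$. ∎

## Appendix E. Proofs of Theorems 1 and 2

Constants in this appendix may depend on $\epsilon$.

**Theorem 1, lower bound.** Choose $\gamma\in(0,1/8]$ with $1/2-3\gamma>\epsilon$. Apply Theorem 4 with $\log B=C^{a/\log(1/\eta)}\log C$. Every optimal solution of $\mathrm{MIP}(B)$ is at least as good as the empty rule set, so it has error at least $\mu(F)-\gamma>\epsilon$. Hence $B_\epsilon(C,\eta)>B$.

**Theorem 1, upper bound.** Suppose that a rule set $K$ with $\bigcup K\subseteq F$ is feasible for $\mathrm{MIP}(B)$, and let $\hat K$ be optimal. The 0-1 loss of $\hat K$ is at least $\operatorname{err}(\hat K)-\eta$ and at most $H(\hat K)\le H(K)$. By (2),

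$$\operatorname{err}(\hat K)\le\operatorname{err}(K)+2\eta+\eta\operatorname{ov}(K). \tag{15}$$

Put $\gamma=\epsilon/16$ and $\eta_0=\min\big(e^{-12/\gamma},(\epsilon/6)^2\big)$. There are three cases.

- If $\eta\le\epsilon/(2C)$, take $K=K^*$ in (15). Its overlap is at most $C$, so every budget $B\ge C$ suffices.
- If $\eta>\eta_0$, then (1) gives $\log B_\epsilon/\log C\le3C$. This is within the claimed bound once $A\ge\max(3,\log(1/\eta_0))$.
- Otherwise, apply Theorem 6 with $M=\eta^{-1/2}$. For every $B\ge e^{3W}$, inequality (15) gives $\operatorname{err}(\hat K)\le8\gamma+3\sqrt\eta\le\epsilon$. Both $b$ and $\log M$ are $O(\log C)$, so
$$3W\le O(\log C)\cdot\exp\Big(O\Big(\frac{\log C}{\log(1/\eta)}\Big)\Big),$$
as required. ∎

**Theorem 2, upper bound.** Put $\gamma=\epsilon/8$, and choose a constant $c$ with $\log_2(C/\gamma)\le c\log C$ for all $C\ge2$. For $3\le r\le C$, apply Theorem 6 with

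$$\log M=A_1\frac{\log C}{\log r},\qquad A_1=\frac{\max(6,15000c)}\gamma.$$

Then $M\ge e^{6/\gamma}$ and $7500b/(\gamma\log M)\le\frac12\log r$. Hence $3W\le3(c+A_1e^{250}\sqrt r)\log C$. This is at most $r\log C$ once $r$ exceeds a constant, which gives $M_\epsilon(C,C^r)\le C^{A_1/\log r}$.

**Theorem 2, lower bound.** Choose $\gamma\in(0,1/8]$ with $1/2-4\gamma\ge\epsilon$. Use the target of Proposition 3 with

$$m=\lceil2\log_2r\rceil,\qquad n=\Big\lfloor\frac{\log_2C}{3m}\Big\rfloor.$$

Its complexity is at most $C$. If $A$ is large, $a$ is small, and $A\le r\le C^a$, then $m\ge6$ and

$$n\ge\frac{\log_2C}{6m}\ge\frac{\log C}{18\log r}\ge\frac1{18a}\ge n_0,\qquad\frac{nN}{8000}\ge\frac{r^2\log_2C}{48000\,m}\ge r\log_2C.$$

So (3) applies to every rule set $K$ of complexity at most $C^r$. If $\bigcup K\subseteq F$ and $\operatorname{err}(K)\le\epsilon$, it gives

$$2\gamma\le\mu(F)-\epsilon\le e^{-n/2000}\operatorname{ov}(K)+\gamma^2/2.$$

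Therefore $\operatorname{ov}(K)\ge\gamma e^{n/2000}\ge e^{n/4000}\ge C^{a/\log r}$, provided that $a$ is small enough. ∎

## References

D. Achlioptas and A. Coja-Oghlan. Algorithmic barriers from phase transitions. In *FOCS*, 2008.

D. Angluin and P. Laird. Learning from noisy examples. *Machine Learning*, 2, 1988.

D. Bakry and M. Émery. Diffusions hypercontractives. In *Séminaire de Probabilités XIX*, 1985.

M. Ben-Or and N. Linial. Collective coin flipping. In *Randomness and Computation*, 1989.

R. B. Boppana. The average sensitivity of bounded-depth circuits. *Information Processing Letters*, 63, 1997.

S. Dash, O. Günlük, and D. Wei. Boolean decision rules via column generation. In *NeurIPS*, 2018.

D. Falik and A. Samorodnitsky. Edge-isoperimetric inequalities and influences. *Combinatorics, Probability and Computing*, 16, 2007.

E. Friedgut. Boolean functions with low average sensitivity depend on few coordinates. *Combinatorica*, 18, 1998.

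A. Gheorghiu. Efficient agnostic learning of DNFs with queries. arXiv:2612.45248, 2027.

P. Gopalan, R. Meka, and O. Reingold. DNF sparsification and a faster deterministic counting algorithm. *Computational Complexity*, 22, 2013.

L. Gross. Logarithmic Sobolev inequalities. *American Journal of Mathematics*, 97, 1975.

L. H. Harper. Optimal assignments of numbers to vertices. *Journal of the Society for Industrial and Applied Mathematics*, 12, 1964.

J. Kahn and G. Kalai. Thresholds and expectation thresholds. *Combinatorics, Probability and Computing*, 16, 2007.

J. Kahn, G. Kalai, and N. Linial. The influence of variables on Boolean functions. In *FOCS*, 1988.

P. Keevash and E. Long. A stability result for the cube edge isoperimetric inequality. *Journal of Combinatorial Theory, Series A*, 155, 2018.

N. Keller and N. Lifshitz. Approximation of biased Boolean functions of small total influence by DNF's. *Bulletin of the London Mathematical Society*, 50, 2018.

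C. Lawless and O. Günlük. Fair decision rules for binary classification. arXiv:2107.01325, 2021.

C. Lawless, S. Dash, O. Günlük, and D. Wei. Interpretable and fair Boolean rule sets via column generation. *Journal of Machine Learning Research*, 24, 2023. arXiv:2111.08466.

P. M. Long and R. A. Servedio. Random classification noise defeats all convex potential boosters. *Machine Learning*, 78, 2010.

S. Lovett, K. Wu, and J. Zhang. Decision list compression by mild random restrictions. In *STOC*, 2020.

O. S. Rothaus. Diffusion on compact Riemannian manifolds and logarithmic Sobolev inequalities. *Journal of Functional Analysis*, 42, 1981.

G. Su, D. Wei, K. R. Varshney, and D. M. Malioutov. Learning sparse two-level Boolean rules. In *MLSP*, 2016.

L. Trevisan. A note on approximate counting for k-DNF. In *APPROX-RANDOM*, 2004.
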